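\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathtools}
\usepackage{cite}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\defeq}{\vcentcolon=}

\title{Realisation-Level Privacy Filtering\\ by Backward Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the privacy filter of Taylor, Vippathalla and Coon, which uses
the privacy loss actually incurred to decide when an adaptive sequence of
data releases must end. We give a short proof of its
$(\epsilon,\delta)$-differential privacy guarantee, for arbitrary mechanisms
and adaptive adversaries. The proof is a backward induction with two cases,
each read directly from the definition of the filter. The same induction
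yields the smallest $\delta$ that the filter can guarantee.

Note: The filter is the one in the current version of their manuscript. An
earlier version places one quantifier differently. We show that the
guarantee is false for that variant, and we determine the exact guarantee
that replaces it.
\end{abstract}

\section{Introduction}

An analyst who queries a database repeatedly can choose each query in the
light of earlier answers. A privacy filter \cite{rogers} ends such an
interaction in time for the whole transcript to satisfy differential privacy
(DP). Most filters base this decision on the privacy guarantees of the
mechanisms that have been run \cite{rogers,feldman,whitehouse,regehr,tran},
and so gain nothing when the outputs turn out to be uninformative.

Realisation-level filters use the outputs themselves. Pan \cite{pan} gave
such a filter for pure local DP. Taylor, Vippathalla and Coon \cite{tvc}
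designed one for $(\epsilon,\delta)$-DP by looking one round ahead, and later
showed that realisation-level information can bring arbitrarily large gains
in utility \cite{hierarchy}. To our knowledge, the only existing privacy
proof for the look-ahead filter is that of \cite[Thm~1]{tvc}. For each value
of the stopping time, it introduces an indicator weighted by the reciprocal
of a random confidence level, and bounds its expectation from both sides.
The lower bound uses two nested conditionings, a second auxiliary variable,
and the inequalities of Markov and Bonferroni. The resulting estimates are
then summed.

In this work, we replace that calculation with one observation. Call a state
of the interaction safe if the coming release is likely to leave the loss
within budget. From a safe state, the filter either makes this release its
last, or moves with high probability to another safe state. Induction on the
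number of remaining rounds then proves the theorem, with no auxiliary random
variables and no sum over stopping times. The complete proof is in
Sec.~\ref{sec:privacy}. In Sec.~\ref{sec:tight}, which the proof does not
need, we show that the induction gives the optimal constant, and we treat
the earlier version \cite{tvcold} of the filter.

\section{Privacy Filtering}

We use the model of \cite{tvc}. In round $i\geq1$, an adversary picks a
request $R_i$ from a fixed set $\mathcal{R}_i$, and a mechanism
$\mathcal{M}_i$ answers with $Y_i$. The request may be random and may depend
on all earlier requests and outputs, but the adversary has no other access to
the database. We write $R^i\defeq(R_1,\dots,R_i)$, and similarly $Y^i$. The
\emph{partial transcript} in round $i$ is
\[
  H_i\defeq(R^i,Y^{i-1}),
\]
and we identify $H_{i+1}$ with $(H_i,Y_i,R_{i+1})$.

Given the database $x$ and $H_i=h_i$, the output $Y_i$ has density
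$P_x(y_i\mid h_i)$.\footnote{Densities are taken with respect to a measure
dominating the output laws under the two databases being compared, such as
the sum of those laws. The supports may differ. As in \cite{tvc}, all
quantities are assumed measurable.} More generally, $P_x(\,\cdot\mid h_i)$
denotes the law of the interaction resumed from $h_i$, just before $Y_i$ is
drawn. A filter determines the index $T$ of the last release. We abbreviate
$P_x((R^T,Y^T)\in\mathcal{S})$ to $P_x(\mathcal{S})$, and we fix
$\epsilon\geq0$ throughout.

\begin{definition}[$(\epsilon,\delta)$-DP Privacy Filter \cite{tvc}]
For given mechanisms and request sets, a filter is $(\epsilon,\delta)$-DP if
\[
  P_x(\mathcal{S})\leq e^\epsilon P_{x'}(\mathcal{S})+\delta
\]
for each adversary, each pair of neighbours $x\sim x'$, and each measurable
set $\mathcal{S}$ of transcripts.
\end{definition}

\subsection{Mechanism-Level Privacy Accounting}

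The additive filter \cite{rogers} charges each mechanism its DP parameters
$(\epsilon_i,\delta_i)$, and halts before either total exceeds its budget.
The R\'enyi filter \cite{feldman} does the same with R\'enyi divergences of
a fixed order. In both, the charge for a round is the same whichever output
that round produces.

\subsection{Realisation-Level Privacy Accounting}\label{sec:naive}

A realisation-level filter instead follows, for each $x\sim x'$, the
cumulative privacy loss
\begin{equation}\label{eq:loss}
  L^{(i)}\defeq\log
  \frac{\prod_{j=1}^{i}P_x(Y_j\mid H_j)}{\prod_{j=1}^{i}P_{x'}(Y_j\mid H_j)},
  \qquad L^{(0)}=0 .
\end{equation}
Infinite values are allowed, and any fixed convention may be used for $0/0$.

It is tempting to run round $i$ whenever
$P_x(L^{(i)}>\epsilon\mid h_i)\leq\delta$ for all $x\sim x'$. As shown in
\cite{tvc}, this naive rule fails. A mechanism that discloses the database
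with probability $\delta>0$, and otherwise outputs a blank, would be repeated
until disclosure occurs.

\section{The Look-Ahead Privacy Filter}

The filter of \cite{tvc} has parameters $\tilde\delta,\theta\in[0,1]$ and
$N\in\mathbb{Z}^+$. To describe it, we give a name to the condition at the
centre of its stopping rule.

\begin{definition}[Safe Partial Transcript]
A partial transcript $h_i$ is \emph{safe} for the ordered pair $(x,x')$ if
\[
  P_x\bigl(L^{(i)}\leq\epsilon\mid h_i\bigr)\geq1-\tilde\delta .
\]
\end{definition}

Given $h_i$ and $(x,x')$, let
\[
  \tilde{\mathcal{Y}}_i\defeq
  \bigl\{y_i:(h_i,y_i,r)\text{ is safe for all }r\in\mathcal{R}_{i+1}\bigr\}.
\]
This is the set $\tilde{\mathcal{Y}}_i(\tilde\delta)$ of \cite{tvc}. The
filter grants a further round only if
\begin{equation}\label{eq:test}
  P_x\bigl(Y_i\in\tilde{\mathcal{Y}}_i\mid h_i\bigr)\geq1-\theta
  \quad\text{for all }x\sim x',
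\end{equation}
which is the test \cite[Eq.~(4)]{tvc}.\footnote{The test is also written
there as $\hat\delta_{i+1}\leq\tilde\delta$, where $\hat\delta_{i+1}$ is the
infimum of those $z\in[0,1]$ for which \eqref{eq:test} holds with $z$ in place
of $\tilde\delta$. The two forms agree by continuity of measure, since the
sets $\tilde{\mathcal{Y}}_i(z)$ decrease to
$\tilde{\mathcal{Y}}_i(\tilde\delta)$ as $z\downarrow\tilde\delta$.}
Algorithm~\ref{alg:filter} gives the procedure. Round $0$ is a dummy round,
in which $h_0$, $r_0$ and $y_0$ are constants.

\begin{algorithm}[!ht]
\caption{Look-ahead privacy filter of \cite{tvc}}
\label{alg:filter}
\DontPrintSemicolon
\For{$i=0,1,\dots,N$}{
  Accept the request $r_i$, which completes $h_i$\;
  Draw $y_i$ from $\mathcal{M}_i$ and release it\;
  \If{$i=N$ \textnormal{or \eqref{eq:test} fails at} $h_i$}{
    Halt with $T=i$\;
  }
}
\end{algorithm}

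Although the test is applied after $y_i$ is released, its outcome is a
function of $h_i$ alone. It involves neither $y_i$ nor the true database.

\section{Privacy Guarantee}\label{sec:privacy}

We now prove the main theorem of \cite{tvc}. Throughout, $0^0=1$.

\begin{theorem}\label{thm:main}
If $\tilde\delta+\theta(1-\tilde\delta)N\leq\delta$, then
Algorithm~\ref{alg:filter} is $(\epsilon,\delta)$-DP for all mechanisms and
request sets.
\end{theorem}

\begin{proof}
Fix an adversary and neighbours $x\sim x'$, and let
$\mathcal{A}\defeq\{L^{(T)}\leq\epsilon\}$. We show, for $i=N,N-1,\dots,0$ in
turn, that
\begin{equation}\label{eq:claim}
  P_x(\mathcal{A}\mid h_i)\geq(1-\tilde\delta)(1-\theta)^{N-i}
  \quad\text{for all safe }h_i .
\end{equation}
The value $h_i$ decides whether round $i$ is the last.
\begin{itemize}
\item If it is, as always when $i=N$, then $\mathcal{A}$ is the event
$L^{(i)}\leq\epsilon$. This has probability at least $1-\tilde\delta$ because
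$h_i$ is safe.
\item If it is not, then \eqref{eq:test} holds, so $H_{i+1}$ is safe with
probability at least $1-\theta$, however the next request is chosen.
Multiplying by the bound for $i+1$ gives \eqref{eq:claim}.
\end{itemize}
Since $L^{(0)}=0$, the initial state $h_0$ is safe. By \eqref{eq:claim} and
$(1-\theta)^N\geq1-N\theta$,
\[
  P_x(\mathcal{A})\geq(1-\tilde\delta)(1-N\theta)\geq1-\delta .
\]

Requests and halting decisions depend on the database only through the
transcript. They therefore contribute the same factor to the density of
$(R^T,Y^T)$ under $x$ as under $x'$. The remaining factors are the two
products in \eqref{eq:loss}, so on $\mathcal{A}$ the first density is at most
$e^\epsilon$ times the second. Hence
\[
  P_x(\mathcal{S})\leq P_x(\mathcal{S}\cap\mathcal{A})+\delta
  \leq e^\epsilon P_{x'}(\mathcal{S})+\delta . \qedhere
\]
\end{proof}

The last paragraph is the standard passage from a tail bound on the privacy
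loss to DP (see, e.g., \cite{dworkroth}), which \cite{tvc} also uses. The
insight that halting in round $i$ should not depend on $y_i$ is due to
\cite{tvc}, and backward induction is the usual method for finite-horizon
decision problems \cite{bellman}. Our contribution is the invariant
\eqref{eq:claim}, which takes the place of \cite[Eqs.~(7)--(12)]{tvc} and the
summation that follows them.

\section{Tightness of the Privacy Guarantee}\label{sec:tight}

The invariant \eqref{eq:claim} also identifies the exact worst-case guarantee
of the filter. It does the same for the earlier version \cite{tvcold}, in
which the worst case over the next request is taken outside the probability.
In our notation, that version replaces \eqref{eq:test} by
\begin{equation}\label{eq:oldtest}
\begin{gathered}
  P_x\bigl((h_i,Y_i,r)\text{ is safe}\mid h_i\bigr)\geq1-\theta\\
  \text{for all }x\sim x'\text{ and all }r\in\mathcal{R}_{i+1}.
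\end{gathered}
\end{equation}
The two tests coincide when each round allows a single request, as in the
Gaussian experiments of \cite{tvc}.

\begin{proposition}\label{prop:tight}
Let $\theta<1$. For an integer $k\geq1$, put
$\theta_k\defeq\min\{k\theta,1\}$ and
\[
  \delta^*_k\defeq1-(1-\tilde\delta)(1-\theta_k)^{N-1}.
\]
\begin{enumerate}
\item[(a)] The least $\delta$ for which Algorithm~\ref{alg:filter} is
$(\epsilon,\delta)$-DP for all mechanisms and request sets is $\delta^*_1$.
\item[(b)] If \eqref{eq:test} is replaced by \eqref{eq:oldtest}, the least
$\delta$ that is valid for all mechanisms and all request sets of size at
most $k$ is $\delta^*_k$.
\end{enumerate}
\end{proposition}

Appendix~\ref{app:tight} contains the proof. Part~(a) sharpens
Theorem~\ref{thm:main}. It also shows that there is little more to gain from
the analysis: for $N\geq2$ and small $\delta$, the largest valid $\theta$
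exceeds the value allowed by Theorem~\ref{thm:main} only by a factor of about
$N/(N-1)$.

Part~(b) shows that Theorem~\ref{thm:main} is false with the test
\eqref{eq:oldtest}, which is how it is stated in \cite{tvcold}. Indeed,
$\delta^*_k=1$ whenever $N\geq2$ and $k\theta\geq1$. Two rounds suffice to see
why. Let $Y_1$ be uniform on $\{1,\dots,k\}$, and let $\mathcal{M}_2$ disclose
the database if $r_2=y_1$ and output a blank otherwise. Each fixed request
causes disclosure with probability $1/k\leq\theta$, so \eqref{eq:oldtest}
holds. The adversary, however, sees $Y_1$ first and can request $R_2=Y_1$.

The argument in \cite{tvcold} breaks down where it conditions on
$(R^i,Y^{i-2})$, since conditioning on $R_i$ can change the law of $Y_{i-1}$.
The current version \cite{tvc} removes the problem by using \eqref{eq:test}.
If the adversary must choose $R_{i+1}$ independently of $Y_i$ given $H_i$,
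then averaging \eqref{eq:oldtest} over $r$ gives the second case of our
induction, and the bound of Theorem~\ref{thm:main} holds for either test.

\section{Discussion and Future Direction}

Our induction uses two properties of the filter. The partial transcript
decides whether the current round is the last, and the filter continues only
when the next partial transcript is likely to be safe. The risk
$\tilde\delta$ is therefore paid once, in the last round, while the risk
$\theta$ is paid at each continuation. The naive rule of
Sec.~\ref{sec:naive} lacks the first property. It releases outputs only from
safe states (with $\tilde\delta=\delta$), but a round can become the last
precisely because its output was revealing.

By Proposition~\ref{prop:tight}, a substantial gain in utility for general
mechanisms will require a change to the filter itself. One option is to use
a different tolerance $\theta^{(i)}$ in each round, for which the same
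induction gives
$P_x(\mathcal{A})\geq(1-\tilde\delta)\prod_{i=0}^{N-1}(1-\theta^{(i)})$.
We leave the choice of these tolerances for future work.

\appendices
\section{Proof of Proposition \ref{prop:tight}}\label{app:tight}

\emph{Upper bounds.}
Since $Y_0$ is constant, the probabilities in either test are $0$ or $1$ in
round $0$. If the test fails there, then $T=0$ and nothing is disclosed. If
it passes, then every $h_1$ is safe, because $\theta<1$. For part~(a),
applying \eqref{eq:claim} with $i=1$ now gives
$P_x(\mathcal{A})\geq1-\delta^*_1$.

For part~(b), the outcome of \eqref{eq:oldtest} is again a function of $h_i$.
When it holds, a union bound over the at most $k$ requests gives
$P_x(Y_i\in\tilde{\mathcal{Y}}_i\mid h_i)\geq1-\theta_k$. The induction thus
proves \eqref{eq:claim} with $\theta_k$ in place of $\theta$, and taking
$i=1$ gives $P_x(\mathcal{A})\geq1-\delta^*_k$. In both parts, the last
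paragraph of the proof of Theorem~\ref{thm:main} turns this bound into the DP
guarantee.

\emph{Lower bounds.}
The tests coincide for $k=1$, so it suffices to treat part~(b). Like the
erasure example of \cite{tvc} and the extremal mechanisms of \cite{kov}, our
mechanisms sometimes disclose the database outright.

Take two neighbouring databases $0$ and $1$, and let
$\mathcal{R}_i=\{1,\dots,k\}$. The possible outputs are a blank $\Delta$,
flags $f_1,\dots,f_k$, and the bit $x$. The dummy output $y_0$ is not a flag.
For $1\leq i\leq N$, define $\mathcal{M}_i$ as follows.
\begin{itemize}
\item If $y_{i-1}=f_{r_i}$, output $x$.
\item If $y_{i-1}\neq f_{r_i}$ and $i<N$, output each flag with probability
$\theta_k/k$, and $\Delta$ with probability $1-\theta_k$.
\item If $y_{i-1}\neq f_{r_i}$ and $i=N$, output $x$ with probability
$\tilde\delta$, and $\Delta$ otherwise.
\end{itemize}

Among the partial transcripts that these mechanisms can produce, call $h_i$
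\emph{quiet} if none of its outputs is a bit and $y_{i-1}\neq f_{r_i}$.
Blanks and flags are equally likely under the two databases, so they carry
zero loss. From a quiet $h_i$, a bit is released with probability at most
$\tilde\delta$. Every quiet $h_i$ is therefore safe for both orderings of the
databases.

Every $h_1$ is quiet, so \eqref{eq:oldtest} holds in round $0$. If $h_i$ is
quiet, $1\leq i<N$, and $r$ is fixed, then $(h_i,Y_i,r)$ is quiet unless
$Y_i=f_r$. This exception has probability $\theta_k/k\leq\theta$, so
\eqref{eq:oldtest} holds at $h_i$ and round $i+1$ is granted.

Let the adversary request $j$ just after seeing $f_j$, and request $1$
otherwise. If a flag appears in rounds $1,\dots,N-1$, then the round after
the first flag is granted and releases $x$. Otherwise, the interaction
reaches round $N$ in a quiet state and releases $x$ with probability
$\tilde\delta$. Let $\mathcal{S}$ be the set of transcripts in which some
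output is the bit $0$. Then
\[
  P_0(\mathcal{S})=1-(1-\theta_k)^{N-1}(1-\tilde\delta)=\delta^*_k,
  \qquad P_1(\mathcal{S})=0,
\]
so $(\epsilon,\delta)$-DP forces $\delta\geq\delta^*_k$. \qed

\begin{thebibliography}{12}

\bibitem{rogers}
R.~Rogers, A.~Roth, J.~Ullman, and S.~Vadhan, ``Privacy odometers and
filters: Pay-as-you-go composition,'' in \emph{Proc. NeurIPS}, 2016,
arXiv:1605.08294.

\bibitem{feldman}
V.~Feldman and T.~Zrnic, ``Individual privacy accounting via a R\'enyi
filter,'' in \emph{Proc. NeurIPS}, 2021, arXiv:2008.11193.

\bibitem{whitehouse}
J.~Whitehouse, A.~Ramdas, R.~Rogers, and Z.~S. Wu, ``Fully adaptive
composition in differential privacy,'' in \emph{Proc. ICML}, 2023,
arXiv:2203.05481.

\bibitem{regehr}
M.~Regehr, B.~Hu, E.~Leeman, P.~Manurangsi, P.~Tholoniat, and M.~L\'ecuyer,
``Privacy filters are captured by residues: A characterization of free
natural filters and the cost of adaptivity,'' arXiv:2602.15815, 2026.

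\bibitem{tran}
L.~Tran, A.~Koskela, O.~R\"ais\"a, and A.~Honkela, ``$f$-differential privacy
filters: Validity and approximate solutions,'' arXiv:2602.06756, 2026.

\bibitem{pan}
M.~Pan, ``Actual knowledge gain as privacy loss in local privacy
accounting,'' arXiv:2307.08159.

\bibitem{tvc}
S.~Taylor, P.~K. Vippathalla, and J.~P. Coon, ``Realisation-level privacy
filtering,'' arXiv:2604.08630, 2026, version current in January 2027.

\bibitem{hierarchy}
S.~Taylor, P.~K. Vippathalla, and J.~P. Coon, ``An information hierarchy of
privacy filters and odometers,'' arXiv:2611.03130, 2026.

\bibitem{tvcold}
S.~Taylor, P.~K. Vippathalla, and J.~P. Coon, ``Realisation-level privacy
filtering,'' arXiv:2604.08630, 2026, earlier version, in which the infimum
over $x\sim x'$ in Eqs.~(3) and~(4) also ranges over $r_{i+1}$.

\bibitem{dworkroth}
C.~Dwork and A.~Roth, ``The algorithmic foundations of differential
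privacy,'' \emph{Found. Trends Theor. Comput. Sci.}, vol.~9, no.~3--4,
pp.~211--407, 2014.

\bibitem{bellman}
R.~Bellman, \emph{Dynamic Programming}. Princeton University Press, 1957.

\bibitem{kov}
P.~Kairouz, S.~Oh, and P.~Viswanath, ``The composition theorem for
differential privacy,'' in \emph{Proc. ICML}, 2015.

\end{thebibliography}
\end{document}
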